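# MAX-PRODUCT TRANSITIVITY AND CONVEX DECOMPOSITION; A TIGHT BOUND FOR THE DISTORTION

Claude

*Autonomous unpublished manuscript*

This paper measures how closely a fuzzy similarity relation can be approximated, within a multiplicative factor in every entry, by a convex combination of hard equivalence relations. For max-product transitive relations on $n$ points the worst factor is of order exactly $(n/\log n)^{2/3}$. More generally, the order is $(n/\log n)^{1-1/b}$ for every t-norm $*$ such that $t*t*t$ is of order $t^b$ with $b>2$, and $t*t$ is at least of order $t^a$ for some $a<b$. This covers the kernels $\exp(-d^q)$, $q>\log_3 2$, on arbitrary finite metric spaces. The same orders hold for approximation by the sum-min relations of fuzzy partitions with an unrestricted number of clusters.

*Key Words:* Convex decompositions, Distortion, Fuzzy relations, Locality sensitive hashing, Triangular norms.

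## 1. Introduction

Max-min and max-product transitivity for fuzzy relations go back to Zadeh [1]. Bezdek and Harris [2] added the weaker max-$\triangle$ transitivity, and proposed to cluster data by writing a similarity relation as a convex combination of hard equivalence relations. They proved that the set $\operatorname{conv}(\mathscr R_n)$ of such combinations lies between the max-min class $\mathscr R_\wedge$ and the max-$\triangle$ class $\mathscr R_\triangle$. Its position relative to the max-product class $\mathscr R_\bullet$ was left open. Our goal is to determine how much of their decomposition theorem for $\mathscr R_\wedge$ survives in $\mathscr R_\bullet$.

The set $\operatorname{conv}(\mathscr R_n)$ has since been studied as the clique partitioning polytope, by Grötschel and Wakabayashi [3], and as the set of similarities admitting a locality sensitive hash, by Charikar [4]. Chierichetti, Kumar, Panconesi and Terolli [5] defined the *distortion* of a similarity $R$ as the least $D$ such that $R/D\le S\le R$ for some $S\in\operatorname{conv}(\mathscr R_n)$. They determined it for several similarities of sets. Similarities of permutations are treated in [6], with lower bounds drawn from positive semidefiniteness.

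We know of no earlier estimate for the class $\mathscr R_\bullet$. Standard arguments, recalled below, put its worst distortion between the orders $\sqrt n$ and $n$. We prove that the true order is
$$(n/\log n)^{2/3},$$
and that semidefiniteness and the triangle inequality together cannot give a lower bound above $\sqrt n+2$. The proof applies to any t-norm satisfying the power conditions (10) of Section 6.

Our constructions draw on two lines of work in graph theory. Fox and Sudakov [7] showed that all but $\varepsilon n^2$ edges of a graph can be split into $O(\varepsilon^{-2})$ subgraphs of diameter three, whereas diameter two may require linearly many. Both of our bounds turn on this contrast. The logarithm comes from decompositions into complete bipartite graphs, studied by Lupanov, Nechiporuk, Chung, Erdős and Spencer [8], and Erdős and Pyber [9]; see Krapivin *et al.* [10] for the history and for sharp forms. We need versions of these decompositions which produce random partitions of the points, and which also limit from above the probability that each pair is joined.

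Section 2 fixes notation, and Section 3 settles the exact inclusions. The lower bound is proved in Section 4. Section 5 gives two constructions of random partitions, which are combined in Section 6 to prove the main theorem. Section 7 treats fuzzy partitions and semidefinite matrices.

## 2. Similarity relations and random partitions

Let $X$ be a set of $n\ge2$ points. Logarithms are natural unless a base is shown, and
$$N=n/\log n .$$
A *relation* is a symmetric matrix $R=[r_{uv}]$ indexed by $X$, with entries in $[0,1]$ and unit diagonal. Inequalities between matrices are entrywise.

A *t-norm* $*$ is a commutative, associative, nondecreasing operation on $[0,1]$ with unit $1$; see [11]. We write $t^{(k)}=t*\dots*t$ with $k$ factors, and
$$\mathscr R_*=\{R \mid r_{uv}\ge r_{uw}*r_{wv}\ \ \forall u,v,w\}.$$
The classes $\mathscr R_\wedge,\mathscr R_\bullet,\mathscr R_\triangle$ correspond to $\min(x,y)$, $xy$ and $\max(x+y-1,0)$. If $R\in\mathscr R_*$, and $E$ is a graph on $X$ whose edges all have strength at least $t$, then
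$$r_{uv}\ge t^{(k)}\quad\text{whenever $u,v$ are at distance at most $k$ in $E$.}\tag{1}$$

Let $\mathscr R_n$ be the set of hard equivalence relations on $X$. Then $S\in\operatorname{conv}(\mathscr R_n)$ exactly when there is a random partition of $X$ in which $u$ and $v$ share a block with probability $s_{uv}$. Every such $S$ is positive semidefinite. Define
$$\delta(R)=\min\{D\ge1\mid R/D\le S\le R\text{ for some }S\in\operatorname{conv}(\mathscr R_n)\},\qquad \delta_*(n)=\sup_{R\in\mathscr R_*}\delta(R).$$

It is convenient to approximate $R$ on one set of pairs at a time. For a set $E$ of pairs of distinct points, the *cost* $\kappa(E)$ is the least $\lambda\ge0$ for which some $S\in\operatorname{conv}(\mathscr R_n)$ satisfies
$$S\le R,\qquad r_{uv}\le\lambda s_{uv}\quad\forall\, uv\in E.$$
The first condition concerns all pairs, and the second only those in $E$. If $S_i$ attains the cost $\lambda_i$ of $E_i$, the mixture $\sum\lambda_iS_i/\sum\lambda_i$ shows that
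$$\kappa\Big(\bigcup E_i\Big)\le\sum\kappa(E_i).\tag{2}$$
Moreover, $\delta(R)$ is the larger of $1$ and the cost of the set of all pairs.

Given weights $\mu_C\ge0$ on the subsets $C\subseteq X$, put $\mu(u)=\sum_{C\ni u}\mu_C$ and $\mu(uv)=\sum_{C\ni u,v}\mu_C$. The next lemma is the rounding used by Broder [12], Kleinberg and Tardos [13], and Charikar [4].

**Lemma 2.1.** *Suppose $\Lambda>0$ and $\mu(u)\le\Lambda$ for all $u$. There is a random partition, each of whose blocks is a singleton or lies in a set of positive weight, with*
$$\frac{\mu(uv)}{2\Lambda}\le s_{uv}\le\frac{\mu(uv)}{\Lambda}\qquad\forall\,u\ne v.$$

**Proof.** Add weight to singletons until $\mu(u)=\Lambda$ for all $u$. Give each set $C$ of positive weight an independent exponential time of rate $\mu_C$, and assign each point to the earliest set containing it. Two points are assigned to the same set exactly when the earliest set containing either contains both. Hence $s_{uv}=\mu(uv)/(2\Lambda-\mu(uv))$. □

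Giving each pair $uv\in E$ the weight $r_{uv}$, we obtain
$$\kappa(E)\le2\max\Big(1,\ \max_u\sum_{v:\,uv\in E}r_{uv}\Big).\tag{3}$$
In particular, $\delta(R)\le2n$ for every relation.

## 3. The position of $\mathscr R_\bullet$ relative to $\operatorname{conv}(\mathscr R_n)$

The question of exact inclusion can be answered with classical facts about cuts. We use the 2-partition inequality of [3]: for disjoint $A,B\subseteq X$ and $S\in\operatorname{conv}(\mathscr R_n)$,
$$\sum_{u\in A,\,v\in B}s_{uv}-\sum_{\{u,v\}\subseteq A}s_{uv}-\sum_{\{u,v\}\subseteq B}s_{uv}\le|A|,\tag{4}$$
where the last two sums run over pairs of distinct points. Indeed, a block with $i$ points of $A$ and $j$ points of $B$ contributes $(i+j-(i-j)^2)/2\le i$.

**Theorem 3.1.** *We have $\mathscr R_\bullet\subseteq\operatorname{conv}(\mathscr R_n)$ if and only if $n\le4$. For $n\ge5$ neither set contains the other.*

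**Proof.** Let $n\le4$ and $R\in\mathscr R_\bullet$. Replacing $r_{uv}$ by $\max(r_{uv},\eta)$ preserves transitivity, so by letting $\eta\to0$ we may assume that all entries are positive. Then $d=-\log r$ is a pseudo-metric.

Every pseudo-metric on at most four points is a nonnegative combination $\sum_A\lambda_Ad_A$ of cuts [14], where $d_A(u,v)$ is $1$ if $A$ separates $u$ from $v$ and $0$ otherwise. Select each cut independently with probability $1-e^{-\lambda_A}$, and take the common refinement. Then $u,v$ stay together with probability $e^{-d(u,v)}=r_{uv}$.

For $n=5$ take $|A|=2$ and $|B|=3$. Let $r_{uv}=t$ between $A$ and $B$, and $r_{uv}=t^2$ for distinct points on the same side. This relation is in $\mathscr R_\bullet$. At $t=3/4$ the left side of (4) is $6t-4t^2=9/4>2$.

In the other direction, the relation with $r_{12}=r_{23}=1/2$ and $r_{13}=0$ is in $\operatorname{conv}(\mathscr R_3)$ but not in $\mathscr R_\bullet$. Both examples extend to larger $n$ by adding unrelated points. □

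Apply the two-sided example with $|A|=|B|=m=\lfloor n/2\rfloor$. Then (4) gives $t/\delta(R)\le t^2+1/m$, and $t=m^{-1/2}$ yields $\delta_\bullet(n)\ge\sqrt m/2$. To go further we use chains of length three.

## 4. A lower bound from random relations

The following proof adapts the first-moment argument which excludes large complete bipartite subgraphs from a random graph (cf. [8]).

**Theorem 4.1.** *For every t-norm, every $n\ge2$ and every $t\in(0,1]$,*
$$\delta_*(n)\ge\frac{t}{2t^{(3)}+30/N}.\tag{5}$$

**Proof.** Let $A,B$ be disjoint sets of $m=\lfloor n/2\rfloor$ points. Make each pair in $A\times B$ an edge independently with probability $1/2$. Put $w_{uv}=\log(3/2)$ on edges and $w_{uv}=-\log2$ on the other pairs of $A\times B$, so that $\mathbf E\,e^{w_{uv}}=1$.

For nonempty $I\subseteq A$ and $J\subseteq B$, Markov's inequality shows that
$$\sum_{u\in I,\,v\in J}w_{uv}\le(|I|+|J|)\log(2m)\tag{6}$$
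fails with probability at most $(2m)^{-|I|-|J|}$. These probabilities sum to at most
$$\Big(\big(1+\tfrac1{2m}\big)^m-1\Big)^2\le(\sqrt e-1)^2<\tfrac12 .$$
With probability at least $1/2$ there are at least $m^2/2$ edges. We may therefore fix a graph with at least $m^2/2$ edges which satisfies (6) for all $I,J$. Summing (6) over the blocks of a partition and averaging gives
$$\sum_{u\in A,\,v\in B}w_{uv}s_{uv}\le2m\log(2m)\qquad\forall S\in\operatorname{conv}(\mathscr R_n).\tag{7}$$

If $n$ is odd, place the remaining point on either side as an isolated vertex. For $u\ne v$ let
$$d(u,v)=\begin{cases}1,&uv\text{ is an edge},\\2,&u,v\text{ are on the same side},\\3,&\text{otherwise.}\end{cases}$$
This is a metric, since two consecutive edges end on the side where they began. Hence $r_{uv}=t^{(d(u,v))}$ defines a relation in $\mathscr R_*$.

If $R/D\le S\le R$ with $S\in\operatorname{conv}(\mathscr R_n)$, then (7) gives
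$$\frac{m^2}2\Big(\frac tD\log\frac32-t^{(3)}\log2\Big)\le2m\log(2m).$$
Thus $t/D\le2t^{(3)}+10\log(2m)/m$, and (5) follows from $n/3\le m\le n/2$. □

For the product, $t=N^{-1/3}$ gives $\delta_\bullet(n)\ge N^{2/3}/32$. A short argument shows that the exponent is correct.

**Theorem 4.2.** *For every $n\ge2$, $\delta_\bullet(n)\le3n^{2/3}$.*

**Proof.** Let $R\in\mathscr R_\bullet$. Choose $w\in X$ uniformly, and form one block by admitting each $u$ independently with probability $r_{uw}$. Leave the other points as singletons. For $u\ne v$ we have $s_{uv}=\frac1n\sum_wr_{uw}r_{wv}$, so transitivity gives
$$\frac{r_{uv}}n\sum_wr_{uw}^2\le s_{uv}\le r_{uv}.$$
Hence the pairs containing a point $u$ with $\sum_wr_{uw}^2\ge n^{1/3}$ have cost at most $n^{2/3}$. Every other point has $\sum_wr_{uw}\le n^{2/3}$ by the Cauchy–Schwarz inequality. By (3), the remaining pairs have cost at most $2n^{2/3}$. □

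This proof misses the logarithm and is special to the product. The constructions of the next section remove both limitations.

## 5. Random partitions of dense and sparse graphs

Call a graph on $X$ *$p$-sparse* if its edges can be oriented so that every out-degree is at most $pn$. Every graph is $1$-sparse. Our first lemma is an analogue, for random partitions, of the diameter-three decomposition in [7].

**Lemma 5.1.** *Let $E$ be a graph on $X$, let $0<p\le1$, and put $L=\lceil\log_2(2/p)\rceil$. There is a splitting $E=E'\cup E''$, with $E'$ $p$-sparse, and a random partition of $X$ such that*

(i) *points in a common block are at distance at most three in $E$;*

(ii) *each edge of $E''$ lies within a block with probability at least $p/(48L^9)$.*

**Proof.** *Step 1.* Let $H$ be a subgraph of $E$ with $m$ vertices, $h>0$ edges, and all degrees greater than $pn$. We construct weights $\nu$, supported on sets of diameter at most three, such that
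$$\nu(u)\le1\quad\forall u,\qquad\sum_{uv\in H}\nu(uv)\ge\gamma h,\qquad\text{where }\gamma=\frac p{8L^8}.\tag{8}$$

Sort the vertices of $H$ into $L$ classes, according to the interval $(2^{-i}n,2^{1-i}n]$, $1\le i\le L$, which contains their degree. There are classes $V_1,V_2$, possibly equal, such that $V_1\times V_2$ contains $f\ge2h/L^2$ ordered adjacent pairs. Let $D_i$ be the largest degree in $V_i$. Degrees within a class differ by a factor less than two, so $|V_i|D_i\le4h$.

Choose one of these $f$ pairs $(x,y)$ uniformly. Writing $\Gamma$ for neighborhoods in $H$, put
$$C=(\Gamma(x)\cap V_2)\cup(\Gamma(y)\cap V_1).$$
This set has diameter at most three. A given vertex belongs to each of its two parts for at most $D_1D_2$ choices of $(x,y)$. It therefore belongs to $C$ with probability at most $\lambda=2D_1D_2/f$.

Let $B$ be the $V_1\times V_2$ adjacency matrix. The number of quadruples $x,x'\in V_1$, $y,y'\in V_2$ for which $xy,xy',x'y,x'y'$ are all edges is
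$$\operatorname{tr}\big((BB^{\mathrm T})^2\big)\ge\|B\|^4\ge\frac{f^4}{|V_1|^2|V_2|^2},$$
where $\|B\|$ is the operator norm. Each quadruple gives an edge $x'y'$ inside the set $C$ belonging to $(x,y)$. For fixed $(x,y)$, an edge arises at most twice. So the expected number of edges of $H$ inside $C$ is at least $f^3/(2|V_1|^2|V_2|^2)$.

Let $\nu$ be the distribution of $C$ divided by $\lambda$. Then $\nu(u)\le1$, and
$$\sum_{uv\in H}\nu(uv)\ge\frac{f^4}{4|V_1|^2|V_2|^2D_1D_2}\ge\frac{f^4}{64h^2m^2}\ge\frac{h^2}{4L^8m^2}\ge\gamma h.$$
The last step uses $h\ge pnm/2\ge pm^2/2$. This proves (8).

*Step 2.* Start with $H=E$ and $\mu=0$, and repeat the following round, discarding isolated vertices of $H$ as they appear.

(a) While $H$ has a vertex of degree at most $pn$, move its edges to $E'$, oriented away from it. If no edges remain, stop.

(b) Add to $\mu$ the weights $\nu$ given by Step 1 for $H$. Then move to $E''$ every edge of $H$ with $\mu(uv)\ge1$.

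Each vertex is treated at most once in (a), so $E'$ is $p$-sparse.

To count the rounds, consider $\Psi=\sum_{uv\in H}(2-\mu(uv))$. At the start of (b) every edge of $H$ has $\mu(uv)<1$, so $h\le\Psi\le2h$. Adding $\nu$ lowers $\Psi$ by at least $\gamma h\ge\gamma\Psi/2$. All its terms stay nonnegative because $\nu(uv)\le1$. Thus removing edges never raises $\Psi$.

Initially $\Psi\le n^2$, while at the start of (b) we always have $\Psi\ge h\ge(pn)^2/2$. Hence (b) is performed at most
$$1+\frac2\gamma\log\frac2{p^2}\le\frac{24L^9}p$$
times. At the end, $\mu(u)\le24L^9/p$ for all $u$, and $\mu(uv)\ge1$ on $E''$. Lemma 2.1 gives the required partition. □

For sparse graphs we use blocks drawn from complete bipartite subgraphs. Attaching a point to a small group of its neighbors is the idea behind the constructions of Lupanov and Nechiporuk (see [10]). Here the groups are random, and each point has many to choose from. This keeps any two points from meeting too often.

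**Lemma 5.2.** *Fix $0<\varepsilon<1/2$, and let $n$ be sufficiently large in terms of $\varepsilon$. Let $R\in\mathscr R_*$ and $0<p,t\le1$, and suppose $t^{(2)}\ge n^{2\varepsilon-1}$. If $E$ is a $p$-sparse graph with $t\le r_{uv}\le2t$ on its edges, then*
$$\kappa(E)\le\frac{144}{\varepsilon^2}\,t\,p^{1-\varepsilon}N+\frac{8t}{t^{(2)}}.\tag{9}$$

**Proof.** Fix an orientation with out-degrees $d_v\le pn$, and put $\Delta=2\varepsilon^{-2}p^{1-\varepsilon}N$. Call $v$ *small* if $d_v\le\Delta$, and *large* otherwise.

*Case 1: edges leaving small points.* Put $\sigma=\min(1/\Delta,t^{(2)})$. Make each point a center independently with probability $1/2$. Independently, each small point picks at most one out-neighbor, each with probability $\sigma$. A non-center which picks a center joins that center's block, and the other non-centers are singletons.

An edge leaving a small point lies within a block with probability at least $\sigma/4$. For any two points, the probability that one joins the other is at most $\sigma/4$. The probability that both join a third point is at most $\sigma/8$. Both probabilities vanish unless the points are within distance two in $E$. So $S\le R$ by (1), and these edges have cost at most
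$$8t/\sigma\le8t\Delta+8t/t^{(2)}.$$

*Case 2: edges leaving large points.* If a large point exists, then $pn>\Delta$. This forces $p^\varepsilon>1/\log n$, and hence $\Delta\ge n(\log n)^{-1/\varepsilon}\ge2$.

For large $v$ let $k_v=\lfloor d_v/\Delta\rfloor$. Then
$$1\le k_v\le\log n,\qquad\frac1{2\Delta}\le\frac{k_v}{d_v}\le\frac1\Delta .$$
Let $\pi_v$ be the probability that a uniform $k_v$-subset of $X$ consists of out-neighbors of $v$. Since $k_v\le d_v/2$, we have $\pi_v\ge(d_v/2n)^{k_v}$. Now $x\log(2/x)\le(2/\varepsilon)x^{1-\varepsilon}$ on $(0,1]$. Taking $x=d_v/n\le p$ gives
$$\log\frac1{\pi_v}\le\frac{d_v}\Delta\log\frac{2n}{d_v}\le\frac{2np^{1-\varepsilon}}{\varepsilon\Delta}=\varepsilon\log n.$$

Put $g=\lceil n^{1-\varepsilon}\rceil$, so that $g\pi_v\ge n^{1-2\varepsilon}\ge1$. For each integer $1\le k\le\log n$, draw $g$ uniform $k$-subsets of $X$, all independently. We call these draws *groups*. A group *suits* a large point $v$ if it consists of $k_v$ out-neighbors of $v$.

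Given the groups, the large points act independently. If at most $8g\pi_v$ groups suit $v$, then $v$ picks at most one of them, each with probability $1/(8g\pi_v)$. Otherwise $v$ picks none.

Each group $Y$ which has been picked gives one block. This block consists of the points that lie in $Y$ and in no other group, together with the points that lie in no group and picked $Y$. These blocks are disjoint. All remaining points are singletons.

We first check that $S\le R$. Every point which picks $Y$ is adjacent to all of $Y$, so points in a common block are within distance two. Two points $u\ne v$ can share a block in only three ways:

- They lie in a common group. This has probability at most $g(\log n)^3/n^2$.
- One picks a group containing the other. The probability that $v$ picks a group containing $u$ is at most $g\pi_v(k_v/d_v)/(8g\pi_v)\le1/(8\Delta)$, and likewise with $u,v$ exchanged.
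- They pick the same group. This has probability at most $n^{2\varepsilon-1}/8$.

For large $n$ the total is at most $n^{2\varepsilon-1}\le t^{(2)}$. So $S\le R$ by (1).

Now let $u$ be an out-neighbor of a large point $v$, and fix one of the $g$ draws $Y$ of size $k_v$. With probability $\pi_vk_v/d_v$, it suits $v$ and contains $u$; in that event $v\notin Y$. The other groups are independent of $Y$. By Markov's inequality, more than $7g\pi_v$ of them suit $v$ with probability at most $1/7$. One of them contains $u$ or $v$ with probability at most $2g(\log n)^2/n=o(1)$.

With probability at least $1/2$, neither of these two events occurs. Then $v$ picks $Y$ with probability $1/(8g\pi_v)$, and if it does so it shares a block with $u$. Summing these disjoint possibilities over $Y$ gives
$$s_{uv}\ge g\cdot\frac{\pi_vk_v}{d_v}\cdot\frac12\cdot\frac1{8g\pi_v}\ge\frac1{32\Delta}.$$
The edges of Case 2 thus have cost at most $64t\Delta$. Adding the two cases by (2) gives (9). □

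## 6. The order of the distortion

We can now prove the main result.

**Theorem 6.1.** *Let $*$ be a t-norm. Suppose there are constants $K\ge1$ and $1\le a<b$, with $b>2$, such that*
$$t^{(2)}\ge t^a/K,\qquad t^b/K\le t^{(3)}\le Kt^b\qquad\forall t\in[0,1].\tag{10}$$
*Then*
$$\delta_*(n)=\Theta\big((n/\log n)^{1-1/b}\big),\tag{11}$$
*with constants depending only on $a,b,K$.*

**Proof.** Put $\theta=N^{-1/b}$, so that the claimed order is $\theta N$. Theorem 4.1 with $t=\theta$ gives $\delta_*(n)\ge\theta N/(2K+30)$.

For the upper bound, fix $\varepsilon>0$ so small that
$$2\varepsilon<1-a/b,\qquad b(1-\varepsilon)>2.\tag{12}$$
Since $\delta(R)\le2n$ always, we may assume that $n$ is large. Let $R\in\mathscr R_*$. For each integer $j$ put
$$t_j=2^j\theta,\qquad E_j=\{uv\mid t_j\le r_{uv}<2t_j\}.$$
Only levels with $t_j\le1$ can be nonempty. Let $j_0$ be the least integer with $2^{j_0}\ge1/\log n$. For all such levels with $j\ge j_0$, conditions (10) and (12) give
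$$t_j^{(2)}\ge\frac{n^{-a/b}}{K(\log n)^a}\ge n^{2\varepsilon-1}\ge\frac1N.\tag{13}$$
Thus Lemma 5.2 is available at each of them.

*Case 1: pairs with $r_{uv}<t_{j_0}$.* Here $r_{uv}<2\theta/\log n$. By (3), these pairs have cost at most $4\theta N$.

*Case 2: $j_0\le j\le0$.* Lemma 5.2 with $p=1$, together with (13), gives $\kappa(E_j)=O(2^j\theta N)$. The sum over these levels is $O(\theta N)$.

*Case 3: $j>0$.* Write $t=t_j$ and put $p=2^{-jb/2}$. By (10),
$$1/t^{(2)}\le1/t^{(3)}\le Kp^2N.$$
Split $E_j=E'\cup E''$ by Lemma 5.1. Lemma 5.2 gives $\kappa(E')=O(tp^{1-\varepsilon}N)$.

For $E''$, use the partition of Lemma 5.1 with probability $t^{(3)}$, and the partition into singletons otherwise. By (1), the resulting matrix satisfies $S\le R$. Since $L^9=O(p^{-\varepsilon})$,
$$\kappa(E'')\le\frac{96\,tL^9}{p\,t^{(3)}}=O(tp^{1-\varepsilon}N).$$
Consequently
$$\kappa(E_j)=O\big(2^{j(1-b(1-\varepsilon)/2)}\,\theta N\big).$$
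By (12) these bounds form a convergent geometric series.

Adding the three cases by (2) yields $\delta(R)=O(\theta N)$. □

**Corollary 6.2.**

(i) *We have $\delta_\bullet(n)=\Theta((n/\log n)^{2/3})$. The same holds for every t-norm which lies between two positive constant multiples of the product.*

(ii) *Fix $q>\log_32$. The supremum of the distortion of $[\exp(-d(u,v)^q)]$, over all metrics $d$ on $n$ points, is $\Theta\big((n/\log n)^{1-3^{-q}}\big)$.*

**Proof.** In (i), condition (10) holds with $a=2$ and $b=3$. For (ii), take the Aczél–Alsina t-norm
$$x*y=\exp\Big(-\big((-\log x)^{1/q}+(-\log y)^{1/q}\big)^q\Big).\tag{14}$$
It has $t^{(k)}=t^{k^q}$, so (10) holds with $a=2^q$ and $b=3^q>2$. Every kernel $\exp(-d^q)$ lies in $\mathscr R_*$, and for $t<1$ the relation constructed in Theorem 4.1 is such a kernel. □

Part (i) includes the Frank and Hamacher t-norms with finite positive parameter. Part (ii) gives the exponent $8/9$ for the Gaussian kernel of an arbitrary metric.

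For comparison, $\delta_\wedge(n)=1$ by [2, Theorem 4.3]. For $\mathscr R_\triangle$, relate one point to all the others with strength $1/2$, and give the remaining pairs strength $0$. If $S\le R$, that point shares its block with at most one other point, so $\delta(R)\ge(n-1)/2$. The three classes therefore compare as follows:
$$\delta_\wedge(n)=1,\qquad\delta_\bullet(n)=\Theta\big((n/\log n)^{2/3}\big),\qquad\delta_\triangle(n)=\Theta(n).$$

The hypothesis $b>2$ cannot simply be omitted from Theorem 6.1, because longer chains may then give a stronger obstruction.

**Example.** Use the t-norm (14), and put $a=2^q$, $h=5^q$. The incidence graph of a projective plane of order $\Delta-1$, a power of two, is bipartite and $\Delta$-regular. It has girth six and $m=\Theta(\Delta^2)$ vertices.

Marcus, Spielman and Srivastava [15] proved that the edges of every $\Delta$-regular bipartite graph, $\Delta\ge3$, can be signed so that the signed adjacency matrix $W$ has norm at most $2\sqrt{\Delta-1}$. Take such a signing. Reversing all signs if necessary, assume that at least half the edges are positive. In the graph of positive edges, the ends of a negative edge are at distance at least five.

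Replace each vertex by $k=\lfloor n/m\rfloor$ points at mutual distance two. Points coming from different vertices inherit their distance $d$ in the positive graph. Put $r_{uv}=t^{(d(u,v))}$, with $r_{uv}=0$ at infinite distance, and let leftover points be unrelated to all others. Then $R\in\mathscr R_*$.

Suppose $R/D\le S\le R$ with $S\in\operatorname{conv}(\mathscr R_n)$. Averaging $S$ over the $k\times k$ blocks gives a positive semidefinite $m\times m$ matrix $M$, whose diagonal entries are at most $t^a+1/k$. Hence
$$\frac{m\Delta}2\Big(\frac tD-t^h\Big)\le\operatorname{tr}(WM)\le2\sqrt\Delta\;m\Big(t^a+\frac1k\Big).$$
Choose $t=n^{-1/(4h-3a)}$ and $\Delta=\Theta(t^{-2(h-a)})$. Then $k=\Theta(t^{-a})$, and so $t/D=O(t^h)$. It follows that
$$\delta_*(n)=\Omega\big(n^{(h-1)/(4h-3a)}\big).$$
At $q=1/10$ this exponent exceeds $0.117$, whereas $1-3^{-q}<0.105$. Thus (11) fails for this t-norm, which satisfies every hypothesis except $b>2$.

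## 7. Connections with fuzzy partitions and semidefinite matrices

A fuzzy $c$-partition of $X$ is a nonnegative $c\times n$ matrix $U$ with unit column sums and no zero row. Its *sum-min relation* $Q$ has entries $q_{uv}=\sum_l\min(U_{lu},U_{lv})$. Bezdek and Harris proved that $Q\in\mathscr R_\triangle$ [2, Theorem 6.2]. Our bounds measure how far a converse fails, even inside $\mathscr R_\bullet$.

Let $\delta^f(R)$ be the infimum of those $D$ for which $R/D\le Q\le R$ for some sum-min relation $Q$, with $c$ unrestricted.

**Theorem 7.1.** *Under the hypotheses of Theorem 6.1,*
$$\sup_{R\in\mathscr R_*}\delta^f(R)=\Theta\big((n/\log n)^{1-1/b}\big).$$

**Proof.** It suffices to verify the standard comparison $\delta^f(R)\le\delta(R)\le2\delta^f(R)$ (cf. [4, 13]).

Let $S=\sum c_kR_k$ be a convex decomposition with positive coefficients. For each block of each $R_k$, form a row equal to $c_k$ times the indicator of that block. These rows make up a fuzzy partition whose sum-min relation is $S$.

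Conversely, given $U$, let $\mu_C$ be the sum over $l$ of the lengths of the sets
$$\{z\in(0,1]\mid C=\{u: U_{lu}\ge z\}\}.$$
Then $\mu(u)=1$ and $\mu(uv)=q_{uv}$. Lemma 2.1 gives $S\in\operatorname{conv}(\mathscr R_n)$ with $Q/2\le S\le Q$. □

Finally, two familiar necessary conditions for membership in $\operatorname{conv}(\mathscr R_n)$ are too weak to detect the exponent $2/3$.

**Theorem 7.2.** *For every $R\in\mathscr R_\bullet$ there is a positive semidefinite $S\in\mathscr R_\triangle$ with $R/(\sqrt n+2)\le S\le R$.*

**Proof.** Using the ordinary matrix product, let
$$M=(I+R/\sqrt n)^2=I+2R/\sqrt n+R^2/n.$$
This matrix is positive semidefinite. Transitivity gives $0\le R^2\le nR$ entrywise. Hence $m_{uu}\le2+2/\sqrt n$, and for $u\ne v$,
$$2r_{uv}/\sqrt n\le m_{uv}\le(1+2/\sqrt n)\,r_{uv}.$$
Divide $M$ by $2+4/\sqrt n$, and raise the diagonal entries to $1$. The result $S$ is positive semidefinite, and $r_{uv}/(\sqrt n+2)\le s_{uv}\le r_{uv}/2$ for $u\ne v$. Its off-diagonal entries are at most $1/2$, so it is max-$\triangle$ transitive. □

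## 8. Conclusions

The decomposition theorem for max-min transitive relations extends to the max-product class only for $n\le4$. For large $n$, the best guarantee that a convex decomposition can offer for this class is a factor of order $(n/\log n)^{2/3}$. Replacing convex decompositions by fuzzy partitions changes that factor by at most two. Under the hypotheses of Theorem 6.1, the order of the distortion is fixed by the strength which transitivity guarantees along a chain of three links.

We have not determined the leading constant in (11), and the relations which attain the lower bound are obtained by random choice. The order for $b\le2$ also remains open. The example of Section 6 shows that, for part of that range, the formula must be different.
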